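\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\dARL}{\textsf{dARL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\dap}[2]{\{#1:#2\}}
\newcommand{\rf}{\leq_{\bx}}
\newcommand{\Jac}{\mathsf{J}}
\newcommand{\ax}[1]{\textup{\textsf{#1}}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\FV}{FV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\MBV}{MBV}

\begin{document}
\title{Shorter Proofs for the Refinement Calculus of
Differential-Algebraic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Shorter Proofs for the Refinement Calculus of DAPs}
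\institute{}
\maketitle

\begin{abstract}
This paper gives shorter proofs of the two theorems of Hellwig, Qian, and
Platzer on \emph{differential-algebraic refinement logic} (\dARL):
soundness of the calculus and derivability of index reduction.
The soundness proof replaces the implicit function theorem and the local
solution theory of implicit differential equations by one difference
quotient, and it treats refinements as inclusions between sets of curves.
Three axioms need the proviso that parameters have differential zero.
The original proof uses this proviso tacitly, and we show that these axioms
are false without it.
The index reduction rule is derived exactly as originally stated, with two
refinement steps per hidden constraint. It is sound under the same proviso.
\keywords{differential dynamic logic \and differential-algebraic equations
\and refinement \and index reduction}
\end{abstract}

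\section{Introduction}
Models of circuits and linkages couple differential equations with algebraic
constraints. Such \emph{differential-algebraic equations} (DAEs) go beyond the
explicit dynamics of differential dynamic logic \cite{Platzer08,Platzer17},
and have led to logics for \emph{differential-algebraic programs} (DAPs)
\cite{Platzer10,HP25}.
Hellwig, Qian, and Platzer \cite{HQP26} recently introduced \dARL, in which
DAPs run along $C^1$ traces and can be compared by refinement.
Their Theorem~1 asserts that the calculus is sound, and their Theorem~2 that
it derives a rule for index reduction.
It takes both to certify a reduction, so we reprove both.

The hardest part of the original argument is the algebraic ghost axiom, which
needs certain $C^1$ traces to be $C^2$.
In \cite{HQP26}, the implicit function theorem turns the constraint into an
explicit equation, the Picard--Lindel\"of theorem solves that equation
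locally, and uniqueness identifies the given trace with these local solutions.
But the trace is already given, so no equation has to be solved.
Subtracting the constraint at two nearby times yields the missing derivative.

\subsubsection{Contributions.}
First, we prove soundness using only elementary calculus
(Theorem~\ref{thm:sound}).
One difference quotient settles the algebraic ghost axiom, and the axioms for
cuts and subsystems become set inclusions.
The statement needs one correction.
As printed in \cite{HQP26}, the axioms \ax{J}, \ax{DI}, and \ax{DHC} can fail
when their term contains a non-evolving variable $p$ with $p'\neq0$
(Example~\ref{ex:guard}).
We prove these three under the hypothesis $p'=0$, and all other axioms as
printed.
Second, we derive the index reduction rule, with its statement unchanged, by
one chain of refinements (Theorem~\ref{thm:ir}).
The derivation does not use axiom \ax{DR} and needs one auxiliary rule in
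place of three.
No lemma of \cite{HQP26} is assumed.

\section{Differential-Algebraic Refinement Logic}
This section recalls the logic of \cite{HQP26} and restates the meaning of
DAPs in the form that our proofs use.

\subsection{Syntax.}
Every variable $v$ comes with its own \emph{differential variable} $v'$.
Tuples such as $\bx=(x_1,\dots,x_n)$ or $(\bx,\bz)$ list distinct variables
that are not themselves differential variables.

\begin{definition}[Syntax]
Terms, formulas, and programs are generated by
\begin{align*}
e,g&::=c\mid v\mid e+g\mid e\cdot g\mid (e)',\\
P,Q&::=e\le g\mid\neg P\mid P\land Q\mid\forall v\,P\mid[\alpha]P
      \mid\alpha\rf\beta,\\
\alpha,\beta&::=v:=e\mid{?F}\mid\dap{\bx}{F}\mid\alpha\cup\beta
      \mid\alpha;\beta\mid\alpha^*,
\end{align*}
where $c$ is rational and $F$ is a formula of real arithmetic, that is, a
formula without programs.
\end{definition}
We write $\alpha=_{\bx}\beta$ for $\alpha\rf\beta\land\beta\rf\alpha$.
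Bold letters stand for vectors and matrices, and a vector equation is the
conjunction of its components.
The Jacobian $\Jac_{\bx}\be$ and the determinant $\det\bA$ are built
syntactically by the sum and product rules and by cofactor expansion, so they
evaluate to the usual Jacobian and determinant.

\subsection{Semantics.}
A \emph{state} $\omega$ gives a real value to each variable, differential
variables included.
Terms denote polynomials, with $(e)'$ denoting
$\sum_v v'\,\partial e/\partial v$.
This sum ranges over all variables.
A \emph{trace} of duration $T\ge0$ maps $[0,T]$ to states.

\begin{definition}[Motions and solutions]
A \emph{motion} of $\bx$ is a continuous map
$\gamma=(u,v)\colon[0,T]\to\R^n\times\R^n$ with
$u(t)=u(0)+\int_0^t v$ for all $t$.
The trace $\omega[\gamma]$ is, at time $t$, the state $\omega$ with
$(\bx,\bx')$ overwritten by $\gamma(t)$.
The set $\Sol_\omega(\bx:F)$ consists of the motions $\gamma$ such that
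$\gamma(0)=\omega(\bx,\bx')$ and $F$ holds throughout $\omega[\gamma]$.
\end{definition}
For $T>0$ the integral equation says that $u$ is $C^1$ with derivative $v$,
and for $T=0$ it says nothing.
So the traces $\omega[\gamma]$ are exactly the $\bx$-regular traces of
\cite{HQP26}.
A motion of $(\bx,\bz)$ is a pair $(\gamma,\eta)$ of motions of $\bx$ and of
$\bz$ with equal duration.

\begin{definition}[Program and formula semantics]
The traces of $\dap{\bx}{F}$ from $\omega$ are the $\omega[\gamma]$ with
$\gamma\in\Sol_\omega(\bx:F)$.
An assignment has one trace, of duration zero, at the updated state.
A test has the duration-zero trace at $\omega$ if it succeeds, and no trace
otherwise.
Choice is union.
A trace of $\alpha;\beta$ is a trace of $\alpha$ followed by a trace of
$\beta$ from its last state, the second trace supplying the value at the
junction.
Repetition is the union of all finite iterates.

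The first-order connectives have their usual meaning.
We have $\omega\models[\alpha]P$ if every trace of $\alpha$ from $\omega$ ends
in a state satisfying $P$.
We have $\omega\models\alpha\rf\beta$ if for every trace of $\alpha$ from
$\omega$, some trace of $\beta$ from $\omega$ has the same duration and the
same values of $\bx,\bx'$ at all times.
\end{definition}

Between DAPs that evolve the same variables, refinement is inclusion.

\begin{proposition}\label{prop:incl}
We have $\omega\models[\dap{\bx}{F}]P$ if and only if $P$ holds throughout
$\omega[\gamma]$ for every $\gamma\in\Sol_\omega(\bx:F)$.
Moreover, each of the formulas
\[
[\dap{\bx}{F}]G\qquad\text{and}\qquad\dap{\bx}{F}\rf\dap{\bx}{G}
\]
is true in $\omega$ if and only if
$\Sol_\omega(\bx:F)\subseteq\Sol_\omega(\bx:G)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\section{Axioms and Rules of \dARL}
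This section lists the calculus of \cite{HQP26} and states its soundness.
The calculus extends first-order reasoning over the reals, the modal axiom
\[
\ax{K}\quad[\alpha](P\to Q)\to([\alpha]P\to[\alpha]Q),
\]
and the rule \ax{G}, which infers $\Gamma\vdash[\alpha]P$ from $\vdash P$.

\subsubsection{Syntactic Side Conditions.}
We write $\FV$ and $\BV$ for free and bound variables, and $\bz\notin F$ when
no variable of $\bz$ is free in $F$.
The next lemma is stated without proof in \cite{HQP26}.
Appendix~\ref{app:basic} contains the definitions and the standard induction.

\begin{lemma}[Coincidence and bound effect]\label{lem:static}
The truth of $P$ depends only on the values of $\FV(P)$.
A trace of $\alpha$ from $\omega$ agrees with $\omega$ outside $\BV(\alpha)$.
\end{lemma}

\subsubsection{Differential Term Axioms.}
These axioms compute differentials:
\begin{gather*}
(v)'=v',\qquad (c)'=0,\qquad (e+g)'=(e)'+(g)',\\
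(e\cdot g)'=(e)'\cdot g+e\cdot(g)',\\
\ax{J}\quad(\be)'=\Jac_{\bx}\be\cdot\bx'\qquad(\bx'\notin\be).
\end{gather*}

\subsubsection{Refinement Axioms.}
Two axioms concern arbitrary programs. The first has the side condition
$\FV(P)\cap(\BV(\alpha)\cup\BV(\beta))\subseteq\bx$.
\begin{align*}
{[\rf]}\quad&\alpha\rf\beta\to([\beta]P\to[\alpha]P)\\
{\leq^t_{\bx}}\quad&\alpha\rf\beta\land\beta\rf\delta\to\alpha\rf\delta
\end{align*}

\subsubsection{Box Axioms.}
Here $\preceq$ is $<$ or $\le$, and $\bx'\notin e$.
\begin{align*}
\ax{DW}\quad&[\dap{\bx}{F}]F\\
\ax{DI}\quad&e\preceq0\to[\dap{\bx}{(e)'\le0}]\,e\preceq0\\
\ax{DHC}\quad&(e)'=0\to[\dap{\bx}{e=0}]\,(e)'=0
\end{align*}
Call the variables in $\FV(e)\setminus\bx$ the \emph{parameters} of $e$.
A parameter $p$ is constant during a motion of $\bx$, but the semantics does
not force the variable $p'$ to be zero.

\begin{example}\label{ex:guard}
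Let $\bx=(x)$, start from $x=p=0$ and $x'=p'=1$, and let $x$ move as $x(t)=t$.
For $e\equiv p$, axiom \ax{J} claims $1=0$.
For $e\equiv x-p$, the motion has $(e)'=0$ and $e=t$, contradicting \ax{DI}.
For $e\equiv xp$, it has $e=0$ and $(e)'=t$, contradicting \ax{DHC}.
\end{example}

The intention in \cite{HQP26} is evidently that parameters have differential
zero: its Regular Differential lemma needs this, and its pendulum example
differentiates the length of the rod to zero.
We make the assumption explicit with the \emph{guard}
\[
\Pi_{\bx}(e)\;\equiv\bigwedge_{p\in\FV(e)\setminus\bx}p'=0,
\]
and likewise for vectors of terms.
The \emph{guarded calculus} has this formula as an extra antecedent in \ax{J},
\ax{DI}, and \ax{DHC}.
For terms without parameters, nothing changes.

\subsubsection{Ghost Axioms.}
In the following, $\bz,\bz'\notin\dap{\bx}{F},\bg,\bA,\bB,\bc$, and $\be$ has
$n$ components.
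\begin{align*}
\ax{AG}\quad&[\dap{\bx}{F}](\be=\bzero\land\det\Jac_{\bx'}\be\ne0)\to{}\\
&\qquad\exists\bz\,\exists\bz'\,
  \bigl(\dap{\bx}{F}\rf\dap{\bx,\bz}{F\land\bz=\bg}\bigr)\\
\ax{DG}\quad&[\dap{\bx}{F}]\det\bA\ne0\to{}\\
&\qquad\forall\bz\,\exists\bz'\,
  \bigl(\dap{\bx}{F}\rf\dap{\bx,\bz}{F\land\bA\bz'=\bB\bz+\bc}\bigr)
\end{align*}
Since $\bg$ may mention $\bx'$, axiom \ax{AG} requires that $\bx'$ can be
differentiated once more.
The following lemma, proved in Appendix~\ref{app:sound}, provides this.

\begin{lemma}[Second derivative]\label{lem:second}
Let $E\colon\R^n\times\R^n\to\R^n$ be $C^1$, and let $\gamma=(u,v)$ be a
motion of positive duration along which $E$ vanishes and $\partial_vE$ is
invertible.
Then $v$ is differentiable, one-sidedly at the endpoints, and
$\dot v=-(\partial_vE)^{-1}(\partial_uE)\,v$ along $\gamma$.
\end{lemma}

\subsubsection{Subsystem Axioms.}
The last group compares constraints. Axiom \ax{DR} requires
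$\bz,\bz'\notin F$.
\begin{align*}
\ax{DC}\quad&[\dap{\bx}{F}]R\to\dap{\bx}{F}\rf\dap{\bx}{R}\\
\ax{DR}\quad&\forall\bz\,\forall\bz'\,
  \bigl(\dap{\bx,\bz}{R\land F}\rf\dap{\bx}{F}\bigr)\\
\ax{DM}\quad&\dap{\bx}{F}\rf\dap{\bx}{G}\to
  \dap{\bx}{F\land R}\rf\dap{\bx}{G\land R}\\
\ax{DP}\quad&[\dap{\bx}{\exists\by'\exists\by F}]F\to
  [\dap{\bx,\by}{\exists\by'\exists\by G}]G\to{}\\
&\qquad\dap{\bx}{F}\rf\dap{\bx}{G}\to
  \dap{\bx,\by}{F}\leq_{\bx,\by}\dap{\bx,\by}{G}
\end{align*}

\begin{theorem}[Soundness]\label{thm:sound}
The guarded calculus is sound.
In particular, \ax{J}, \ax{DI}, and \ax{DHC} are true in every state that
satisfies their guard, and all other axioms are valid as displayed.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sound}.
\end{proof}

\section{DAE Index Reduction}
Index reduction repeatedly finds an algebraic consequence of a system and adds
its differential to the system \cite{Gear88}.

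\begin{example}\label{ex:pendulum}
The pendulum with unit constants evolves $\bx=(x,y,v,w,\lambda)$ under
\[
x'=v\land y'=w\land v'=\lambda x\land w'=\lambda y-1\land x^2+y^2=1.
\]
This constraint implies that $r_1\equiv x^2+y^2-1$ vanishes.
After adding $(r_1)'=0$, it implies that $r_2\equiv xv+yw$ vanishes.
After adding $(r_2)'=0$, it implies that $r_3\equiv v^2+w^2+\lambda-y$
vanishes.
Adding $(r_3)'=0$ then determines $\lambda'$.
\end{example}

In general, one starts from a vector of terms $\bff_0$ and forms $\bff_{i+1}$
by appending $(\br_i)'$ to $\bff_i$, where $\br_i$ collects algebraic
consequences of $\bff_i=\bzero$.

\begin{theorem}[DAE index reduction]\label{thm:ir}
Let $\br_0,\dots,\br_m$ be vectors of differential-free terms, and let
$\bff_{i+1}\equiv\bff_i\cup(\br_i)'$.
The unguarded calculus of \cite{HQP26} derives the rule
\[
\ax{IR}\quad
\frac{\Gamma\vdash\bigwedge_{i=0}^m(\br_i)'=\bzero
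\qquad\quad\vdash\bigwedge_{i=0}^m(\bff_i=\bzero\to\br_i=\bzero)}
{\Gamma\vdash\dap{\bx}{\bff_m=\bzero}=_{\bx}\dap{\bx}{\bff_0=\bzero}}.
\]
With the further premises $\Gamma\vdash\Pi_{\bx}(\br_i)$ for $i<m$, the rule
is derivable in the guarded calculus and therefore sound.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ir}.
\end{proof}

The further premises are trivial in Example~\ref{ex:pendulum}.
They cannot be omitted from the soundness claim in general: take $m=1$ and
$\bff_0\equiv\br_0\equiv\br_1\equiv xp$, and let $\Gamma$ describe the initial
state of Example~\ref{ex:guard}.

\section{Related Work}
\paragraph{Deductive Verification of DAEs.}
The logic, the axioms, and both theorems, apart from the guard, are due to
Hellwig, Qian, and Platzer \cite{HQP26}.
Our arguments for $[\rf]$, transitivity, and \ax{DG} are essentially theirs,
and those for the subsystem axioms condense their trace constructions.
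The combination of \ax{DHC}, \ax{DC}, and \ax{DM} in Appendix~\ref{app:ir}
also occurs inside their derivation of the rule \ax{dHC}.
They first derive the rules \ax{dW}, \ax{dA}, and \ax{dHC} and then prove a
mutual refinement at every stage, whereas we apply that combination directly
and prove the converse refinement once.
Earlier calculi for DAPs assume a normal form \cite{Platzer10} or real-analytic
flows \cite{HP25}.
For analytic flows, the regularity question of Lemma~\ref{lem:second} does not
arise.

\paragraph{Refinement Logics.}
Refinement formulas for hybrid programs were introduced by Loos and Platzer
\cite{LP16}.
Prebet and Platzer \cite{PP24} reduce refinement between explicit differential
equations to a box formula by their axiom (ODE).
Proposition~\ref{prop:incl} is the counterpart for traces of DAPs.
The proof of Lemma~\ref{lem:static} adapts the coincidence proofs of
\cite{Platzer17,PP24} to traces.

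\paragraph{Classical Analysis.}
The difference quotient in Lemma~\ref{lem:second} is an old device.
It is the usual way to show that a continuous implicit function is
differentiable, and that a nondegenerate $C^1$ extremal of a variational
problem is $C^2$ \cite{GF63}.
What we add is the observation that \ax{AG} needs nothing else.
The series used for \ax{DG} is the method of successive approximations for
linear systems \cite{Walter98}.

\section{Conclusion}
Once parameters are required to have differential zero, the soundness of
\dARL{} follows from set inclusions, the chain rule, one difference quotient,
and one convergent series.
Neither the implicit function theorem nor any uniqueness theorem is involved.
Index reduction takes two refinements for each hidden constraint.
A formalization of the calculus could therefore start from a small analysis
library, and it would have to account for the guard.

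\begin{thebibliography}{10}
\bibitem{Gear88}
Gear, C.W.: Differential-algebraic equation index transformations.
SIAM J. Sci. Stat. Comput. \textbf{9}(1), 39--47 (1988)

\bibitem{GF63}
Gelfand, I.M., Fomin, S.V.: Calculus of Variations. Prentice-Hall (1963)

\bibitem{HP25}
Hellwig, J., Platzer, A.: A real-analytic approach to differential-algebraic
dynamic logic. In: CADE (2025). arXiv:2505.19323

\bibitem{HQP26}
Hellwig, J., Qian, L., Platzer, A.: A deductive refinement calculus for
differential-algebraic programs. arXiv:2605.10188 (May 2026).
Presented at IJCAR 2026. All statements about this work refer to the arXiv
version

\bibitem{LP16}
Loos, S.M., Platzer, A.: Differential refinement logic. In: LICS (2016)

\bibitem{Platzer08}
Platzer, A.: Differential dynamic logic for hybrid systems.
J. Autom. Reason. \textbf{41}(2), 143--189 (2008)

\bibitem{Platzer10}
Platzer, A.: Differential-algebraic dynamic logic for differential-algebraic
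programs. J. Log. Comput. \textbf{20}(1), 309--352 (2010)

\bibitem{Platzer17}
Platzer, A.: A complete uniform substitution calculus for differential dynamic
logic. J. Autom. Reason. \textbf{59}(2), 219--265 (2017)

\bibitem{PP24}
Prebet, E., Platzer, A.: Uniform substitution for differential refinement
logic. In: IJCAR (2024). arXiv:2404.16734

\bibitem{Walter98}
Walter, W.: Ordinary Differential Equations. Springer (1998)
\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Basic Properties of the Semantics.}\label{app:basic}
\begin{proof}[of Proposition~\ref{prop:incl}]
The set $\Sol_\omega(\bx:F)$ is closed under restriction to initial intervals,
so every state on a trace of $\dap{\bx}{F}$ is the last state of such a trace.
This proves both claims about boxes.
The claim about refinement holds because $\omega[\gamma]$ and
$\omega[\tilde\gamma]$ have the same duration and the same values of
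$\bx,\bx'$ exactly when $\gamma=\tilde\gamma$. \qed
\end{proof}

Free and bound variables follow \cite{Platzer17}, extended to DAPs and
refinements.
The set $\BV(\alpha)$ collects $v$ from every assignment $v:=e$ in $\alpha$,
and $\bx\cup\bx'$ from every $\dap{\bx}{F}$ in $\alpha$.
The must-bound variables $\MBV(\alpha)$ are computed in the same way, except
that choice takes the intersection and repetition gives $\emptyset$.
Quantifiers bind as usual, $\FV(v:=e)=\FV(e)$, and
\begin{align*}
\FV((e)')&=\FV(e)\cup\FV(e)',\\
\FV(\dap{\bx}{F})&=\FV(F)\cup\bx\cup\bx',\\
\FV(\alpha;\beta)&=\FV(\alpha)\cup(\FV(\beta)\setminus\MBV(\alpha)),\\
\FV([\alpha]P)&=\FV(\alpha)\cup(\FV(P)\setminus\MBV(\alpha)),\\
\FV(\alpha\rf\beta)&=\FV(\alpha)\cup\FV(\beta)\cup\bx\cup\bx'.
\end{align*}
All other operators take the union over their arguments.

\begin{proof}[of Lemma~\ref{lem:static}]
Only assignments and DAPs change the state, and they change only their bound
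variables. This gives the bound effect.

The polynomial denoted by $e$ involves only $\FV(e)$, which gives coincidence
for real arithmetic.
Now let $\omega$ and $\nu$ agree on $W\supseteq\FV(\alpha)$.
We claim that each trace of $\alpha$ from $\omega$ has a partner from $\nu$ of
equal duration, agreeing with it on $W$ throughout and on $W\cup\MBV(\alpha)$
at the end.
An assignment writes the same value in both states, a test has the same
outcome, and a DAP admits the same motions.
Choice is immediate by induction.
For $\alpha;\beta$, use the claim for $\alpha$ with $W$ and then for $\beta$
with $W\cup\MBV(\alpha)$.
For $\alpha^*$, use it repeatedly with $W$.

Coincidence for formulas follows by induction.
For $[\alpha]P$, take $W=\FV([\alpha]P)$, so that partners end in states that
agree on $\FV(P)$.
For $\alpha\rf\beta$ true in $\omega$, take $W=\FV(\alpha\rf\beta)$.
Given a trace of $\alpha$ from $\nu$, pass to its partner from $\omega$, then
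to a matching trace of $\beta$, then to the partner of that trace from $\nu$.
Each step preserves the duration and the values of $\bx,\bx'$. \qed
\end{proof}

\subsection{Soundness.}\label{app:sound}
\begin{proof}[of Lemma~\ref{lem:second}]
Fix a time $s$.
Let $M(t)$ and $N(t)$ be the averages of $\partial_uE$ and $\partial_vE$ over
the points $\gamma(s)+\theta(\gamma(t)-\gamma(s))$, $0\le\theta\le1$.
The fundamental theorem of calculus on this segment gives
\[
0=E(\gamma(t))-E(\gamma(s))
 =M(t)\bigl(u(t)-u(s)\bigr)+N(t)\bigl(v(t)-v(s)\bigr).
\]
Since $\gamma$ is continuous, $M(t)\to M(s)=\partial_uE(\gamma(s))$ and
$N(t)\to N(s)=\partial_vE(\gamma(s))$ as $t\to s$.
So $N(t)$ is invertible for $t$ near $s$, and
\[
\frac{v(t)-v(s)}{t-s}=-N(t)^{-1}M(t)\,\frac{u(t)-u(s)}{t-s}
\;\longrightarrow\;-N(s)^{-1}M(s)\,v(s),
\]
as claimed. \qed
\end{proof}

We now prove Theorem~\ref{thm:sound}.
First-order reasoning is sound as usual, and \ax{K} and \ax{G} are sound
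because a box quantifies universally over last states.
For the other axioms, fix a state $\omega$ satisfying the antecedents, and
write $\Sol$ for $\Sol_\omega$.
Proposition~\ref{prop:incl} is used throughout.

\begin{proof}[Refinement Axioms]
Axiom $\leq^t_{\bx}$ holds because equality of durations and values is
transitive.
For $[\rf]$, match a given trace of $\alpha$ with a trace of $\beta$.
The two last states agree on $\bx$, and by the bound effect they agree outside
$\BV(\alpha)\cup\BV(\beta)$.
Hence they agree on $\FV(P)$, and $P$ transfers by coincidence. \qed
\end{proof}

\begin{proof}[Differential Term and Box Axioms]
The first four term axioms hold because $\sum_v v'\,\partial/\partial v$ is a
derivation that sends $v$ to $v'$.
Under the guard, the summands with $v\notin\bx$ vanish, which is \ax{J}.
Axiom \ax{DW} says $\Sol(\bx:F)\subseteq\Sol(\bx:F)$.

For \ax{DI} and \ax{DHC}, take a trace $\omega[\gamma]$ of the DAP, of duration
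$T$, and let $a(t)$ and $b(t)$ be the values of $e$ and $(e)'$ along it.
The guard mentions no variable of $\bx,\bx'$, so it stays true.
Since $\bx'\notin e$, the chain rule and \ax{J} give
\[
a(t)=a(0)+\int_0^t b,\qquad\text{with $b$ continuous}.
\]
If $b\le0$ and $a(0)\preceq0$, then $a(T)\preceq0$. This is \ax{DI}.
If $a$ vanishes identically, then $b(T)=0$, by differentiation when $T>0$ and
by the antecedent when $T=0$. This is \ax{DHC}. \qed
\end{proof}

\begin{proof}[Subsystem Axioms]
Axiom \ax{DC} is part of Proposition~\ref{prop:incl}.
Axiom \ax{DM} intersects both sides of an inclusion with $\Sol(\bx:R)$.
For \ax{DR}, from any state, if $(\gamma,\eta)$ solves $R\land F$, then
$\gamma$ solves $F$, because $\bz,\bz'\notin F$.

For \ax{DP}, let $(\gamma,\eta)\in\Sol(\bx,\by:F)$.
With $\eta(t)$ as the witness at time $t$, the first and third antecedents give
\[
\gamma\in\Sol(\bx:\exists\by'\exists\by F)
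\subseteq\Sol(\bx:F)\subseteq\Sol(\bx:G).
\]
With $\omega(\by,\by')$ as the witness, the second antecedent now gives
\[
(\gamma,\eta)\in\Sol(\bx,\by:\exists\by'\exists\by G)
\subseteq\Sol(\bx,\by:G),
\]
which is the required inclusion. \qed
\end{proof}

\begin{proof}[Ghost Axioms]
Let $H$ be the added constraint, $\bz=\bg$ or $\bA\bz'=\bB\bz+\bc$.
The values of $\bz,\bz'$ affect none of $F,\bg,\bA,\bB,\bc$.
It therefore suffices to give, for each $\gamma\in\Sol(\bx:F)$, a motion $\eta$
of $\bz$ of the same duration such that $H$ holds throughout
$\omega[\gamma,\eta]$ and $\eta(0)$ does not depend on $\gamma$.
This common value is the choice of $(\bz,\bz')$.
For \ax{DG}, its first component is prescribed.
If there is no $\gamma$, the refinement holds vacuously.

\smallskip\noindent\ax{AG}.
Regard $\be$ and $\bg$ as polynomial maps of the values $(u,v)$ of
$(\bx,\bx')$, with all other variables fixed as in $\omega$.
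Wherever $\partial_v\be$ is invertible, define the continuous map
\[
h(u,v)=\bigl(\partial_u\bg-\partial_v\bg\,(\partial_v\be)^{-1}\,
\partial_u\be\bigr)\,v .
\]
By the antecedent, $\be$ vanishes and $\partial_v\be$ is invertible along
$\gamma$.
Put $\eta=(\bg\circ\gamma,\,h\circ\gamma)$.
For duration zero this is trivially a motion.
Otherwise Lemma~\ref{lem:second} and the chain rule show that $\bg\circ\gamma$
has the continuous derivative $h\circ\gamma$, so $\eta$ is again a motion.
It satisfies $\bz=\bg$, and $\eta(0)$ depends only on
$\gamma(0)=\omega(\bx,\bx')$.

\smallskip\noindent\ax{DG}.
Let $a$ be the prescribed value of $\bz$.
By the antecedent, $\bA$ is invertible along $\omega[\gamma]$, so the values
$M(t)$ of $\bA^{-1}\bB$ and $k(t)$ of $\bA^{-1}\bc$ are continuous on $[0,T]$.
Put $w_0(t)=a+\int_0^tk$ and $w_{j+1}(t)=\int_0^tMw_j$.
By induction,
\[
|w_j(t)|\le\|w_0\|_\infty\,\frac{(\|M\|_\infty t)^j}{j!}.
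\]
So $w=\sum_jw_j$ converges uniformly on $[0,T]$, and termwise integration gives
$w(t)=a+\int_0^t(Mw+k)$.
Thus $\eta=(w,Mw+k)$ is a motion satisfying $H$.
Its initial value $(a,M(0)a+k(0))$ depends only on $a$ and $\omega$. \qed
\end{proof}

\subsection{Index Reduction.}\label{app:ir}
\begin{proof}[of Theorem~\ref{thm:ir}]
Abbreviate the formula $\dap{\bx}{F}\rf\dap{\bx}{G}$ by $F\sqsubseteq G$.
We use one auxiliary rule:
\[
\ax{W}\quad\frac{\vdash F\to G}{\Gamma\vdash F\sqsubseteq G}.
\]
Indeed, rule \ax{G} turns the premise into $[\dap{\bx}{F}](F\to G)$, axioms
\ax{K} and \ax{DW} give $[\dap{\bx}{F}]G$, and \ax{DC} gives the conclusion.

List the components of $\br_0,\dots,\br_{m-1}$ in order as $r_1,\dots,r_N$, and
put
\[
H_0\equiv(\bff_0=\bzero),\qquad H_k\equiv\bigl((r_k)'=0\land H_{k-1}\bigr).
\]
If $r_k$ belongs to $\br_i$, then $H_{k-1}$ contains every conjunct of
$\bff_i=\bzero$, so the second premise of \ax{IR} gives
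$\vdash H_{k-1}\to r_k=0$.
The first premise, \ax{DHC}, and \ax{DC} give
$\Gamma\vdash(r_k=0)\sqsubseteq((r_k)'=0)$.
Hence $\Gamma$ proves
\[
H_{k-1}\;\overset{\ax{W}}{\sqsubseteq}\;(r_k=0\land H_{k-1})
\;\overset{\ax{DM}}{\sqsubseteq}\;H_k\qquad(1\le k\le N).
\]
The formulas $H_N$ and $\bff_m=\bzero$ have the same conjuncts, and these
include the conjuncts of $H_0$.
So \ax{W} closes the chain into a cycle
\[
H_0\sqsubseteq\dots\sqsubseteq H_N\sqsubseteq(\bff_m=\bzero)\sqsubseteq H_0,
\]
and $\leq^t_{\bx}$ yields both refinements in the conclusion of \ax{IR}.

In the guarded calculus, only the uses of \ax{DHC} change.
Each takes place in the context $\Gamma$, where the further premises supply its
guard. \qed
\end{proof}

\end{document}
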